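\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cm}{\mathrm{cm}}
\newcommand{\p}[1]{\mathit{#1}}

\begin{document}

\title{A Direct Proof of the Complexity Bounds for\\ Rule Repairs under Stable Model Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rule repair semantics answers a query over an inconsistent knowledge base by keeping the data and discarding some of the rules. Wan et al.\ (2016) bounded its complexity for R-acyclic existential rules with safe queries and for guarded existential rules with covered queries. With R-stratified and stratified negation, respectively, the problem is \textsc{PTime}-complete in data complexity and \textsc{2ExpTime}-complete in combined complexity. Their argument is a short reduction to substantial theorems from three earlier papers. We reprove these results, and their bounds for unrestricted negation, without those theorems. For R-acyclic rules, one greedy procedure gives both the size bound on stable models and, under R-stratification, their uniqueness. For guarded rules, a B\"uchi game with one token replaces the known translation into disjunctive rules, and a table lookup gives polynomial data complexity in the stratified case.
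\end{abstract}

\section{Introduction}

Most inconsistency-tolerant semantics repair the data. Wan et al.\ (2016) instead repair the rules: a query is entailed if it holds in all stable models of all preferred consistent subsets of the rule set. Their main result, Theorems 2--5 of their paper, gives data and combined complexity bounds for four classes of rules and five preferences (Table~\ref{tab}).

Their proof enumerates the subsets of the rule set and calls a procedure for ordinary query answering on each. The difficulty lies in these procedures. Magka, Kr\"otzsch, and Horrocks (2013) supply them for R-acyclic rules, Cal\`i, Gottlob, and Lukasiewicz (2012) for stratified guarded rules, and Gottlob et al.\ (2014) for guarded rules with unrestricted negation. The last is the hardest. In its full account, Gottlob et al.\ (2021) obtain decidability through guarded second-order logic, and the complexity bounds by translating to guarded disjunctive rules with stratified negation and then analysing that language. The following example shows the obstacle.

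\begin{example}\label{ex}
Let $D=\{A(a)\}$ and let $\Sigma$ consist of
\[
A(x)\to\exists y\,R(x,y),A(y),\qquad R(x,y),B(y)\to B(x),\qquad A(x),\mathsf{not}\,B(x)\to\bot .
\]
The first rule creates an infinite chain. If $B$ is made true along the whole chain, then all rules are satisfied and every atom is supported without circularity. Yet no $B$-atom has a finite derivation. So $D\cup\Sigma$ has no stable model, and the only inclusion-maximal repair drops the third rule.
\end{example}

Our contribution is a short proof of the whole classification that uses no earlier result on query answering. The main step deals with Example~\ref{ex}. We arrange the ground rules in a tree and linearly order the true atoms at each node. If some true atom is underivable, then the \emph{first} underivable atoms trace an infinite branch, and one token is enough to detect it (Lemma~\ref{lem:game}). This argument works on the rules themselves and needs no intermediate logic or disjunctive language. For R-acyclic rules, a single lemma about greedy runs serves both cases (Lemma~\ref{lem:run}). The enumeration of subsets is that of Wan et al.; what we simplify is the material on which it rests.

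\section{Preliminaries}

\paragraph{Databases and Normal Existential Rules.}
A \emph{database} is a finite set of atoms over constants. A \emph{rule} $r$ has the form $\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. The body $\varphi$ is a conjunction of atoms and negated atoms, and the head $\psi$ is a conjunction of atoms or, in a \emph{constraint}, $\bot$. Arguments are constants or variables, and each variable of $\mathbf x,\mathbf y$ occurs in a positive body atom. The rule is \emph{existential} if $\mathbf z$ is nonempty, and \emph{guarded} if one positive body atom, its guard, contains all of $\mathbf x,\mathbf y$. An \emph{instance} of $r$ is obtained by replacing each $z\in\mathbf z$ by the Skolem term $f^r_z(\mathbf x)$ and substituting ground terms for $\mathbf x,\mathbf y$. We treat $\bot$ as a nullary atom that occurs in no body.

\paragraph{Stable Models.}
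A ground rule $g$ has a positive body $B^+_g$, a negative body $B^-_g$ and a head $H_g$; facts are rules with empty bodies. It \emph{applies} in a set $I$ of atoms if $B^+_g\subseteq I$ and $B^-_g\cap I=\emptyset$, and it is \emph{active} if moreover $H_g\not\subseteq I$. Given a ground program, let $\Gamma(M)$ be the least set closed under $B^+_g\to H_g$ for all $g$ with $B^-_g\cap M=\emptyset$. Note that $\Gamma(M)\subseteq M$ if no rule is active in $M$. We call $M$ a \emph{stable set} if $M=\Gamma(M)$, and a \emph{stable model} if also $\bot\notin M$ (Gelfond and Lifschitz 1988). For a finite rule set $\Sigma$, the program $D\cup\Sigma$ consists of $D$ and all instances of the rules.

A program is \emph{stratified} if its predicates can be given integer \emph{levels} so that each head predicate is at least as high as the positive body predicates of its rule and higher than the negative ones. It then has exactly one stable set, obtained by closing under the rules level by level. The atoms of level at most $i$ in this set depend only on the facts and rules for those levels.

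\paragraph{Reliances.}
Let $g_1,g_2$ range over the instances of rules $r_1,r_2$, and $F$ over databases. We write
\begin{itemize}
\item $r_1\to^+r_2$ if, for some $g_1,g_2,F$, the instance $g_1$ applies in $F$, the instance $g_2$ is active in $F\cup H_{g_1}$, and $B^+_{g_2}\not\subseteq F$;
\item $r_1\to^-r_2$ if, for some $g_1,g_2,F$, both instances apply in $F$ and $H_{g_1}$ meets $B^-_{g_2}$.
\end{itemize}
A rule set is \emph{R-acyclic} if no existential rule lies on a cycle of $\to^+$. It is \emph{R-stratified} if its rules can be numbered so that the number never decreases along $\to^+$ and strictly increases along $\to^-$.\footnote{No reliance leaves a constraint, so treating $\bot$ as an atom changes neither class. If existential variables are instantiated arbitrarily rather than Skolemized, there can only be more reliances. Our upper bounds therefore cover that reading too, and the proofs of the lower bounds apply to both.}

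\paragraph{Queries.}
A \emph{query} $Q$ is an existentially closed conjunction of atoms and negated atoms, which we identify with its set of literals. It is \emph{safe} if every variable occurs in a positive atom, and \emph{covered} if the arguments of each negated atom all occur in one positive atom. We write $M\models Q$ if some assignment of ground terms makes all its literals true in $M$.

\paragraph{Complexity Classes.}
The class \textsc{BH} is the Boolean closure of \textsc{NP}. As in Wan et al.\ (2016), $\Delta_2$-\textsc{2ExpTime} is deterministic exponential time with an \textsc{N2ExpTime} oracle. We use three textbook facts.
\begin{enumerate}
\item[(F1)] In a two-player game on a finite graph, where one player must visit a given set of vertices infinitely often (a B\"uchi game), the winner from each vertex is computable in polynomial time (see Gr\"adel, Thomas, and Wilke 2002).
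\item[(F2)] It is \textsc{PTime}-hard to decide whether the closure of a given set under given implications $x\wedge y\to z$ contains a given element (Cook 1974).
\item[(F3)] \textsc{2ExpTime} equals alternating exponential space (Chandra, Kozen, and Stockmeyer 1981).
\end{enumerate}

\section{Existential Rule Repair Semantics}

An \emph{ontology} is a pair $O=(\Sigma,\preceq)$, where $\preceq$ is one of five preorders on the subsets of $\Sigma$. Three of them compare subsets by inclusion ($\subseteq$), by cardinality ($\le$), or by total weight for a given $w:\Sigma\to\mathbb N$ ($\le_w$). The other two take a partition $P=\langle P_1,\dots,P_k\rangle$ of $\Sigma$ and compare the intersections with $P_1,\dots,P_k$ lexicographically, by inclusion ($\subseteq_P$) or by cardinality ($\le_P$). In each case the strict part $\prec$ is decidable in polynomial time.

\begin{definition}[Wan et al.\ 2016]
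A set $S\subseteq\Sigma$ is a \emph{repair} if $D\cup S$ has a stable model and no $D\cup S'$ with $S\prec S'\subseteq\Sigma$ has one. We write $\langle D,O\rangle\models Q$ if $Q$ holds in every stable model of $D\cup S$ for every repair $S$.
\end{definition}

\section{Complexity Results}

For data complexity, $O$ and $Q$ are fixed; for combined complexity, they are part of the input. Let the \emph{countermodel test} $\cm(D,S,Q)$ ask whether $D\cup S$ has a stable model in which $Q$ fails.

\begin{proposition}\label{prop:repair}
Consider a class of rule sets closed under subsets, with safe or with covered queries. If $\cm$ is in \textsc{PTime} or \textsc{NP} for data complexity, then deciding $\langle D,O\rangle\models Q$ is in \textsc{PTime} or \textsc{BH}, respectively. If $\cm$ is in \textsc{2ExpTime} or \textsc{N2ExpTime} for combined complexity, then deciding $\langle D,O\rangle\models Q$ is in \textsc{2ExpTime} or $\Delta_2$-\textsc{2ExpTime}, respectively.
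\end{proposition}

\begin{proof}
For a fresh nullary atom $q$, the test $\cm(D,S,q)$ says that $D\cup S$ has a stable model. Hence $\langle D,O\rangle\not\models Q$ is equivalent to
\[
\bigvee_{S\subseteq\Sigma}\Big(\cm(D,S,Q)\wedge\bigwedge_{S\prec S'\subseteq\Sigma}\neg\,\cm(D,S',q)\Big).
\]
This Boolean combination has exponential size, and it is fixed when $O$ and $Q$ are.
\end{proof}

All four classes below are closed under subsets. So for the upper bounds it suffices to decide $\cm(D,\Sigma,Q)$. The lower bounds are proved together in Proposition~\ref{prop:hard}.

\subsection{R-Acyclic Rules}

Let $\Sigma$ be R-acyclic and of size $s$. Number the strongly connected components of $\to^+$ in topological order, and call the number of a component the \emph{rank} of its rules and their instances. An existential rule is then alone in its rank. If $\Sigma$ is R-stratified, use the graph ${\to^+}\cup{\to^-}$ instead. No negative edge lies on a cycle, so the components are the same, and ranks strictly increase along $\to^-$. Ranks are computable in exponential time by exhaustive search, because a witness $F$ for a reliance can be cut down to the body atoms of the two instances.

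Given a set $N$ of atoms, call an instance $g$ \emph{eligible} if it is active in the current set and $B^-_g\cap N=\emptyset$. An \emph{$N$-run} starts from $D$ and, for as long as possible, \emph{fires} an eligible instance of least rank, that is, adds its head to the current set.

We first note that \emph{if $g_1$ is fired at the set $I$, then $I$ may serve as $F$ in the definition of the reliances}, although it may contain Skolem terms. Indeed, the terms $f^r_z(\mathbf a)$ are created only by instances of $r$ with $\mathbf x=\mathbf a$, and these all have the same head. As $g_1$ is active, the terms that it creates are new. Rename the non-constant arguments of $I$ to distinct fresh constants, also where they occur as arguments of these new terms. This is injective on the arguments of $I\cup H_{g_1}$, so it preserves all the conditions, except perhaps $H_{g_2}\not\subseteq F\cup H_{g_1}$ for an existential $g_2$. But after the renaming, the terms created by $g_2$ can occur in $F\cup H_{g_1}$ only if $g_1$ creates them too. Then $H_{g_2}=H_{g_1}$, and $g_2$ was not active in $I\cup H_{g_1}$.

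\begin{lemma}\label{lem:run}
Let $\Sigma$ be R-acyclic. In every $N$-run, the ranks of the fired instances never decrease, and the number of steps is at most $(\|D\|+s)^{2^{\mathrm{poly}(s)}}$. If $M$ is a stable set of $D\cup\Sigma$, then every $M$-run ends in $M$.
\end{lemma}

\begin{proof}
An instance can become eligible only by gaining a positive body atom. So if firing an instance of $r_1$ makes an instance of $r_2$ eligible, then $r_1\to^+r_2$. Hence ranks never decrease. Moreover, all fired instances of an existential rule $r$ were eligible when the first of them fired, since $r\not\to^+r$. If $t\ge2$ bounds the number of terms at that moment, counting the constants of $\Sigma$, then $r$ raises this number to at most $t+st^s\le t^{2s+1}$. Other rules create no terms. So at most $(\|D\|+s)^{(2s+1)^s}$ terms ever occur, and each step adds a new atom over them.

An $M$-run stays inside $\Gamma(M)=M$. Thus, when it stops at $I$, every $g$ with $B^+_g\subseteq I$ and $B^-_g\cap M=\emptyset$ has $H_g\subseteq I$. This gives $\Gamma(M)\subseteq I$.
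\end{proof}

\begin{theorem}\label{thm:rs}
For R-acyclic, R-stratified rule sets, safe queries and each of the five preferences, deciding $\langle D,O\rangle\models Q$ is \textsc{PTime}-complete in data complexity and \textsc{2ExpTime}-complete in combined complexity.
\end{theorem}

\begin{proof}
We show that an $\emptyset$-run computes the only stable set.

\smallskip\noindent\emph{Claim.} If at some point of an $N$-run $g$ has least rank among all active instances, then $g$ still applies at the end of the run.

\smallskip
By Lemma~\ref{lem:run}, every instance fired from that point on has at least the rank of $g$. The first one whose head met $B^-_g$ would witness a negative reliance into the rule of $g$, and so would have smaller rank. This proves the claim.

Fix an $\emptyset$-run, ending in $J$. By the claim, all fired instances apply in $J$, so $J\subseteq\Gamma(J)$. No instance is active in $J$, so $J$ is a stable set. Now let $M$ be any stable set. Suppose that a prefix of our run is also a prefix of an $M$-run, and let $g$ be the instance that our run fires next. That $M$-run ends in $M$, so $g$ applies in $M$ by the claim. Hence firing $g$ is also a legal next step of an $M$-run. By induction our run is an $M$-run, and $J=M$.

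To decide $\cm$, compute $J$ and check that $\bot\notin J$ and $J\not\models Q$. Each step, and the final check, is done by trying all substitutions into the current terms. By Lemma~\ref{lem:run}, this takes polynomial time for fixed $\Sigma,Q$ and doubly exponential time in general. Now apply Propositions~\ref{prop:repair} and~\ref{prop:hard}.
\end{proof}

\begin{theorem}\label{thm:ra}
For R-acyclic rule sets, safe queries and each of the five preferences, deciding $\langle D,O\rangle\models Q$ is in \textsc{BH} in data complexity and in $\Delta_2$-\textsc{2ExpTime} in combined complexity.
\end{theorem}

\begin{proof}
Starting from $D$, guess and fire a sequence of active instances within the length bound of Lemma~\ref{lem:run}, and let $M$ be the result. Check that all fired instances apply in $M$ and that no instance is active in $M$. These checks make $M$ a stable set, and by the lemma every stable set arises in this way. Accept if $\bot\notin M$ and $M\not\models Q$. So $\cm$ is in \textsc{NP} in data complexity and in \textsc{N2ExpTime} in combined complexity, and Proposition~\ref{prop:repair} applies.
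\end{proof}

\subsection{Guarded Rules}

Let $\Sigma$ be guarded and $Q$ covered, and let $C$ be the set of their constants. Facts of $D$ whose predicates occur in neither can be discarded. We combine $D$, $\Sigma$ and $Q$ into one ground program laid out on a tree.

Split each existential rule $r$ into $\varphi\to T_r(\mathbf x)$ and $T_r(\mathbf x)\to\psi(\mathbf x,\mathbf f^r(\mathbf x))$, where $T_r$ is fresh and $\mathbf f^r(\mathbf x)$ lists the Skolem terms of $r$. For nonempty $Y\subseteq Q$, let $\partial Y$ list the variables that $Y$ shares with $Q\setminus Y$, and let $[Y]$ be an atom with a fresh predicate and arguments $\partial Y$. The \emph{query rules} are
\[
\lambda\to[\{\lambda\}]\quad(\lambda\in Q),\qquad [Y],[Z]\to[Y\cup Z]\quad(Y\cap Z=\emptyset),\qquad [Q]\to\bot .
\]
The \emph{local rules} are the query rules, the rules $\varphi\to T_r(\mathbf x)$, and the non-existential rules of $\Sigma$.

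Each node of the tree has a \emph{bag} of terms. The bag of the root $\varepsilon$ consists of $C$ and the constants of $D$. A node $v$ has a child $(r,\mathbf a)$ for every existential rule $r$ and every tuple $\mathbf a$ of length $|\mathbf x|$ over its bag, provided that $v=\varepsilon$ or some entry of $\mathbf a$ was created at $v$. This child \emph{creates} the terms $\mathbf f^r(\mathbf a)$, and its bag consists of these terms, $\mathbf a$ and $C$. We use the following notation.
\begin{itemize}
\item $A_v$ is the set of atoms whose arguments lie in the bag of $v$.
\item $I_v$ is the intersection of $A_v$ with the set $A_u$ of the parent $u$, and $I_\varepsilon=\emptyset$.
\item $\Pi_v$ consists of all instances of local rules over the bag of $v$, together with $D$ if $v=\varepsilon$, and with $T_r(\mathbf a)\to\psi(\mathbf a,\mathbf f^r(\mathbf a))$ if $v=(r,\mathbf a)$. We put $\Pi=\bigcup_v\Pi_v$.
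\end{itemize}

The terms created at a node are the most deeply nested terms of its bag. So $\mathbf a$ determines the parent of $(r,\mathbf a)$, and each pair occurs only once. A Skolem term is therefore created at one node, and any other node that has it inherits it from its parent. This gives \emph{connectivity}: the nodes containing a given term, or a given atom, form a connected subtree.

The construction below a node $(r,\mathbf a)$ never looks inside the entries of $\mathbf a$. Up to renaming, it is determined by the \emph{shape} of the node, by which we mean $(r,\mathbf a)$ up to an injective renaming of the entries that fixes $C$.

\begin{lemma}\label{lem:tree}
For guarded $\Sigma$ and covered $Q$, the test $\cm(D,\Sigma,Q)$ holds iff $\Pi$ has a stable model. If $\Sigma$ is stratified, so is $\Pi$.
\end{lemma}

\begin{proof}
Splitting a rule only adds to each stable set the atoms $T_r(\mathbf a)$ for which the body holds. By induction along any derivation from $D$ with the split rules, each derived atom lies in some $A_v$ and each instance used lies in $\Pi$. Indeed, an instance of a local rule lies over any bag that contains its guard. And if $T_r(\mathbf a)\in A_v$, then $(r,\mathbf a)$ is a child of the topmost node containing $\mathbf a$. So, without the query rules and up to the atoms $T_r(\mathbf a)$, the program $\Pi$ has the same stable sets as $D\cup\Sigma$. The query rules extend each such set $M$ in exactly one way. We must show that they derive $[Q]$ iff $M\models Q$.

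A derived instance of $[Y]$ extends to an assignment satisfying $Y$. This follows by induction, because a variable common to disjoint sets $Y$ and $Z$ belongs to both $\partial Y$ and $\partial Z$. Conversely, let $h$ satisfy $Q$ in $M$. As $Q$ is covered, we can place each literal at a node whose bag contains the arguments of its $h$-image. Let $Y_v$ be the set of literals placed in the subtree of $v$. By connectivity, $h(\partial Y_v)$ lies in the bags of $v$ and of its parent. So, working upwards, $\Pi_v$ derives $h([Y_v])$ for each nonempty $Y_v$ by joining the literals placed at $v$ and the nonempty sets $Y_c$ of its children, one at a time. At the root this gives $[Q]$.

For stratification, give $T_r$ the least level in the head of $r$, and put $\bot$ and the atoms $[Y]$ on a new top level.
\end{proof}

\begin{theorem}\label{thm:gs}
For guarded, stratified rule sets, covered queries and each of the five preferences, deciding $\langle D,O\rangle\models Q$ is \textsc{PTime}-complete in data complexity and \textsc{2ExpTime}-complete in combined complexity.
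\end{theorem}

\begin{proof}
The combined upper bound is a special case of Theorem~\ref{thm:g}, and hardness is Proposition~\ref{prop:hard}. It remains to decide $\cm$ in polynomial time for fixed $\Sigma$ and $Q$. Split the heads in $\Pi$ into single atoms. For a child $c$ of the root and $X\subseteq A_\varepsilon$, let $M_c(X)$ be the stable set of the facts $X\cap I_c$ together with the rules in the subtree of $c$. There are finitely many shapes, and $I_c$ has bounded size. So, up to renaming, the maps $X\cap I_c\mapsto M_c(X)\cap I_c$ form a finite table that does not depend on $D$. We build this table into the following polynomial-time algorithm.
\begin{quote}
Start with $X=\emptyset$ and take the levels $i$ in increasing order. For as long as possible, add to $X$ a new atom of level $i$ that is the head of a rule of $\Pi_\varepsilon$ applying in $X$, or that lies in some $M_c(X)\cap I_c$. Accept if finally $\bot\notin X$.
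\end{quote}

Let $X$ be the final set. It suffices to show that $M=X\cup\bigcup_cM_c(X)$ is the stable set of $\Pi$ and agrees with $X$ on $A_\varepsilon$. Higher levels do not affect lower ones, so no rule of $\Pi_\varepsilon$ is active in $X$, and $M_c(X)\cap I_c=X\cap I_c$ for all $c$. By connectivity, $M$ agrees with $X$ on $A_\varepsilon$ and with $M_c(X)$ on the subtree of $c$. Hence no rule of $\Pi$ is active in $M$, and $\Gamma(M)\subseteq M$.

Suppose that an atom of level $i$ was added when the current set was $X'$. Below level $i$, the set $X'$ agrees with $X$, and so $M_c(X')$ agrees with $M_c(X)$. The atom is thus derived from $X'$ by rules whose negative bodies, being of level less than $i$, miss $M$. By induction $X\subseteq\Gamma(M)$, and then also $M_c(X)\subseteq\Gamma(M)$ for every $c$.
\end{proof}

For unrestricted negation, two players, Builder and Spoiler, walk down the tree. A \emph{position} $(v,L,U,t)$ consists of a node $v$, a linearly ordered set $L\subseteq I_v$ of true atoms, a set $U\subseteq L$ of atoms that still need a justification, and a \emph{token} $t\in U\cup\{\infty\}$. We regard $\infty$ as greater than every atom. Play starts at $(\varepsilon,\emptyset,\emptyset,\infty)$, and each round has two moves.
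\begin{enumerate}
\item Builder picks a linearly ordered set $K\subseteq A_v\setminus\{\bot\}$ whose restriction to $I_v$ is $L$, order included, and in which no rule of $\Pi_v$ is active. The atoms of $U\cup(K\setminus L)$ are \emph{due}. She may \emph{pass} any due atom $\alpha$ to a child $c$ with $\alpha\in I_c$. Every due atom $\alpha$ that she does not pass must be \emph{supported}: some rule of $\Pi_v$ that applies in $K$ has $\alpha$ in its head and only atoms smaller than $\alpha$ in its positive body.
\item Spoiler picks a child $c$. The next position is $(c,K\cap I_c,U_c,t')$, where $U_c$ is the set of atoms passed to $c$, and $t'$ is the greatest atom of $U_c$ that is at most $t$. If there is no such atom, $t'=\infty$.
\end{enumerate}
A player who cannot move loses. Builder wins an infinite play iff the token is $\infty$ infinitely often. In Example~\ref{ex}, she has to keep passing ever smaller $B$-atoms down the chain, so the token does not return to $\infty$.

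\begin{lemma}\label{lem:game}
$\Pi$ has a stable model iff Builder has a winning strategy.
\end{lemma}

\begin{proof}
Let $M$ be a stable model. Well-order it by the stage at which atoms enter $\Gamma(M)$, breaking ties by any well-order. Each $\alpha\in M$ is then supported by a rule of some $\Pi_u$; fix such a node $u$ as the \emph{home} of $\alpha$. At $v$, Builder plays $M\cap A_v$ and passes every due atom whose home is not $v$ towards its home. This is legal. The home of a due atom lies in the subtree of $v$, by induction for atoms of $U$ and by connectivity for atoms outside $I_v$. Connectivity also puts a passed atom in $I_c$. If, in an infinite play, the token eventually avoided $\infty$, it would from then on never increase, and so would settle on one atom. The home of that atom would lie below every node of the play, which is impossible.

Conversely, a winning strategy determines one position and one set $K_v$ at every node $v$. Put $M=\bigcup_vK_v$. Neighbouring nodes agree on their common atoms, so $M\cap A_v=K_v$ by connectivity. Hence $\bot\notin M$, no rule is active in $M$, and $\Gamma(M)\subseteq M$. Call the atoms of $M\setminus\Gamma(M)$ \emph{bad}, and suppose that there is one.

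Take a node $v_0$ of least depth with a bad atom, and let $\alpha_0$ be the least bad atom of $K_{v_0}$. It does not come from the parent, so it is due. Suppose that the least bad atom $\alpha_i$ of $K_{v_i}$ is due. It is not supported, since all smaller atoms lie in $\Gamma(M)$. So it is passed to a child $v_{i+1}$, whose least bad atom satisfies $\alpha_{i+1}\le\alpha_i$. If $\alpha_{i+1}\in I_{v_{i+1}}$, then $\alpha_{i+1}=\alpha_i$ by the minimality of $\alpha_i$. So $\alpha_{i+1}$ is either passed to $v_{i+1}$ or new there, and in both cases it is due. This yields an infinite branch $v_0,v_1,\dots$

Let $t_i$ be the token at $v_i$. Since Builder wins, some $t_j$ is $\infty$, and then $\alpha_j\le t_j$. But whenever $\alpha_i\le t_i$, the next token is an atom with $\alpha_{i+1}\le\alpha_i\le t_{i+1}$, because $\alpha_i$ is passed to $v_{i+1}$. So the token is never $\infty$ after $v_j$, a contradiction. Hence $M=\Gamma(M)$.
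\end{proof}

\begin{theorem}\label{thm:g}
For guarded rule sets, covered queries and each of the five preferences, deciding $\langle D,O\rangle\models Q$ is in \textsc{BH} in data complexity and \textsc{2ExpTime}-complete in combined complexity.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:tree} and~\ref{lem:game}, deciding $\cm$ amounts to solving the game. Identify positions at nodes of the same shape if they correspond under the renaming. Identified positions have corresponding moves and successors, so we obtain an equivalent B\"uchi game on a finite graph.

For input size $n$, a bag has at most $n$ terms, and there are $2^{O(n)}$ predicates of arity at most $n$. So $|A_v|$, $|\Pi_v|$, the number of children of a node and the number of shapes are bounded by some $m=2^{\mathrm{poly}(n)}$. A position or move is described by $\mathrm{poly}(m)$ bits and is checked in time $\mathrm{poly}(m)$. By (F1), $\cm$ is in \textsc{2ExpTime}.

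If $\Sigma$ and $Q$ are fixed, then so is the part of the graph below the root. Guess Builder's first move, which has polynomial size, check it, and look up whether she wins at each of the polynomially many children. So $\cm$ is in \textsc{NP}. Now apply Propositions~\ref{prop:repair} and~\ref{prop:hard}.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:hard}
For each of the five preferences, deciding $\langle D,O\rangle\models Q$ is \textsc{PTime}-hard in data complexity and \textsc{2ExpTime}-hard in combined complexity. This holds both for R-acyclic and for guarded rule sets, even without constraints and without negation in rules or queries.
\end{proposition}

\begin{proof}
Such a rule set $\Sigma$ is stratified and R-stratified, and $D\cup\Sigma$ has exactly one stable model. With any prioritization and any positive weights, $\Sigma$ is the only repair. For data complexity, (F2) is expressed by the guarded, non-existential rule $\p{Imp}(x,y,z),T(x),T(y)\to T(z)$ and the query $\exists x\,(T(x)\wedge\p{Goal}(x))$.

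For combined complexity, use (F3) and take an alternating machine with $2^n$ cells, where $n$ is polynomial in the input length. Write a configuration as a cyclic word in which exactly one symbol also carries the state. We may assume that each configuration has two successors and that halting configurations are their own successors. Cell $j$ of successor $b\in\{1,2\}$ is then a function $\delta_b$ of cells $j-1,j,j+1$. The initial configuration is a short word $\omega$, encoding the input, followed by blanks $\square$.

Suppose that $\p{Init}(c)$ identifies the initial configuration, $E_b(c,d)$ the $b$-th successor, and $\p{Has}(c,\sigma)$ the symbols $\sigma$ occurring in $c$. Then the machine accepts iff $\exists c\,(\p{Init}(c)\wedge\p{Acc}(c))$ follows by the guarded rules
\begin{align*}
E_b(c,d),\p{Acc}(d)&\to\p{Acc}_b(c),\\
\p{Has}(c,\sigma)&\to\p{Acc}(c)&&(\sigma\text{ carries an accepting state}),\\
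\p{Has}(c,\sigma),\p{Acc}_b(c)&\to\p{Acc}(c)&&(\sigma\text{ carries an existential state}),\\
\p{Has}(c,\sigma),\p{Acc}_1(c),\p{Acc}_2(c)&\to\p{Acc}(c)&&(\sigma\text{ carries a universal state}).
\end{align*}
It remains to define these predicates in each class. Below, $\pi,\sigma,\tau$ range over the symbols.

\emph{R-acyclic rules.} We build all words of length $2^i$ in $W_i$ by concatenation. The atom $S^b_i(x,y,p,q,u,v)$ says that the word $x$, with first symbol $q$ and last symbol $u$, becomes $y$ when its neighbours are $p$ on the left and $v$ on the right. Take the facts $W_0(\sigma)$, $\p{Has}(\sigma,\sigma)$ and $S^b_0(\sigma,\delta_b(\pi,\sigma,\tau),\pi,\sigma,\sigma,\tau)$, and, for $i<n$, the rules
\begin{gather*}
W_i(x),W_i(y)\to\exists z\,\p{Cat}_i(x,y,z),W_{i+1}(z),\\
\p{Cat}_i(x,y,z),\p{Has}(x,u),\p{Has}(y,v)\to\p{Has}(z,u),\p{Has}(z,v),\\
S^b_i(x,y,p,q,u,v),S^b_i(x',y',u,v,u',v'),\p{Cat}_i(x,x',z),\p{Cat}_i(y,y',z')\to S^b_{i+1}(z,z',p,q,u',v'),\\
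S^b_n(c,d,p,q,p,q)\to E_b(c,d).
\end{gather*}
Repeatedly halving the initial configuration gives at most $|\omega|+1$ distinct blocks of each length $2^i$. Give each block $\beta$ a predicate $V_\beta$. Add the facts $V_\sigma(\sigma)$, and the rule $V_\beta(x),V_\gamma(y),\p{Cat}_i(x,y,z)\to V_{\beta\gamma}(z)$ for each block with halves $\beta,\gamma$ of length $2^i$. The predicate of the whole word is $\p{Init}$. A reliance $r_1\to^+r_2$ needs a head predicate of $r_1$ in the body of $r_2$. So each existential rule can rely only on the preceding one, and the rule set is R-acyclic.

\emph{Guarded rules.} Address cell $j$ by its $n$-tuple of bits $\langle j\rangle$. Take the facts $\p{Init}(c_0)$, $\p{Conf}(c_0)$, $\p{Pad}(c_0,\langle|\omega|\rangle)$, and $\p{Cell}(c_0,\langle j\rangle,\omega_j)$ for $0\le j<|\omega|$. Let $(\mathbf l,\mathbf l^+)$ range over the $n$ increment patterns $(\mathbf x01^e,\mathbf x10^e)$, where $0\le e<n$ and $\mathbf x$ is a tuple of $n-e-1$ distinct variables. In the second rule below, also allow $(1^n,0^n)$.
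\begin{gather*}
\p{Conf}(c)\to\exists d\,E_b(c,d),\p{Conf}(d),G_b(c,d,\langle0\rangle,\langle1\rangle,\langle2\rangle),\\
G_b(c,d,\mathbf i,\mathbf j,\mathbf l)\to G_b(c,d,\mathbf j,\mathbf l,\mathbf l^+),\\
G_b(c,d,\mathbf i,\mathbf j,\mathbf k),\p{Cell}(c,\mathbf i,\pi),\p{Cell}(c,\mathbf j,\sigma),\p{Cell}(c,\mathbf k,\tau)\to\p{Cell}(d,\mathbf j,\delta_b(\pi,\sigma,\tau)),\\
\p{Pad}(c,\mathbf l)\to\p{Pad}(c,\mathbf l^+),\qquad\p{Pad}(c,\mathbf j)\to\p{Cell}(c,\mathbf j,\square),\qquad\p{Cell}(c,\mathbf j,u)\to\p{Has}(c,u).
\end{gather*}
The guard $G_b$ runs through all triples of cyclically consecutive addresses. By induction from $c_0$, the cells of $d$ spell the $b$-th successor of $c$ whenever $E_b(c,d)$ holds.

Both constructions take polynomial time. If constants are to be avoided in rules, replace them by variables, append these variables to every atom of the rules and the query, and append the constants themselves to every fact. This preserves guardedness and the argument for R-acyclicity.
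\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{ll||c|c}
\textbf{Rules}&\textbf{Queries}&\textbf{Data complexity}&\textbf{Combined complexity}\\\hline
R-acyclic, R-stratified&safe&\textsc{PTime}-complete&\textsc{2ExpTime}-complete\\
R-acyclic&safe&in \textsc{BH}&in $\Delta_2$-\textsc{2ExpTime}\\
guarded, stratified&covered&\textsc{PTime}-complete&\textsc{2ExpTime}-complete\\
guarded&covered&in \textsc{BH}&\textsc{2ExpTime}-complete\\\hline
\end{tabular}
\caption{The classification of Wan et al.\ (2016) for $\subseteq$, $\le$, $\subseteq_P$, $\le_P$ and $\le_w$. The rows are their Theorems 2--5 and our Theorems~\ref{thm:rs}--\ref{thm:g}.}\label{tab}
\end{table}

\section{Related Work and Conclusions}

The four theorems and the idea of Proposition~\ref{prop:repair} are due to Wan et al.\ (2016). The bounds on the countermodel test are also known; our contribution is their proof. Reliances, and the evaluation of rules in reliance order, come from Magka, Kr\"otzsch, and Horrocks (2013); K\"uchenmeister et al.\ (2026) study finer orders for the standard chase. Our $N$-runs condense the approach of Magka et al., with $N=M$ giving the size bound and $N=\emptyset$ the deterministic algorithm. The table in Theorem~\ref{thm:gs} rests on the observation of Cal\`i, Gottlob, and Lukasiewicz (2012) that a subtree of a guarded chase is determined by a bounded set of atoms at its top. The query rules are the usual dynamic programming over partial matches. The lower bounds adapt the squaring construction of Cal\`i, Gottlob, and Pieris (2012) and the alternating machine simulation of Cal\`i, Gottlob, and Kifer (2013).

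For guarded rules with unrestricted negation, the closest work is that of Gottlob et al.\ (2014; 2021), which also treats extensions and restricted settings not considered here. Eiter and \v{S}imkus (2009) use tree automata for a related class of programs with function symbols. The description of stable models by well-founded supports goes back to Fages (1994). Fichte and Hecher (2019) and Hecher (2022) use compatible orders on the bags of a tree decomposition for finite programs, where infinite descent cannot occur. Lemma~\ref{lem:game} carries such orders over to infinite trees. Its token is a form of the breakpoint construction of Miyano and Hayashi (1984), in which the order lets a single atom stand for the set of pending obligations.

We have proved the complexity classification of rule repairs from three lemmas, two machine simulations and three textbook facts. The upper bounds use nothing about the preference except that it can be evaluated in polynomial time. As in Wan et al.\ (2016), the \textsc{BH} and $\Delta_2$-\textsc{2ExpTime} entries are upper bounds only.

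\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cal\`i, A.; Gottlob, G.; and Kifer, M. 2013. Taming the infinite chase: Query answering under expressive relational constraints. \emph{Journal of Artificial Intelligence Research} 48:115--174.

Cal\`i, A.; Gottlob, G.; and Lukasiewicz, T. 2012. A general Datalog-based framework for tractable query answering over ontologies. \emph{Journal of Web Semantics} 14:57--83.

Cal\`i, A.; Gottlob, G.; and Pieris, A. 2012. Towards more expressive ontology languages: The query answering problem. \emph{Artificial Intelligence} 193:87--128.

Chandra, A.~K.; Kozen, D.~C.; and Stockmeyer, L.~J. 1981. Alternation. \emph{Journal of the ACM} 28(1):114--133.

Cook, S.~A. 1974. An observation on time-storage trade off. \emph{Journal of Computer and System Sciences} 9(3):308--316.

Eiter, T., and \v{S}imkus, M. 2009. Bidirectional answer set programs with function symbols. In \emph{Proceedings of IJCAI 2009}.

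Fages, F. 1994. Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science} 1:51--60.

Fichte, J.~K., and Hecher, M. 2019. Treewidth and counting projected answer sets. In \emph{Proceedings of LPNMR 2019}.

Gelfond, M., and Lifschitz, V. 1988. The stable model semantics for logic programming. In \emph{Proceedings of ICLP/SLP 1988}, 1070--1080.

Gottlob, G.; Hernich, A.; Kupke, C.; and Lukasiewicz, T. 2014. Stable model semantics for guarded existential rules and description logics. In \emph{Proceedings of KR 2014}, 258--267.

Gottlob, G.; Hernich, A.; Kupke, C.; and Lukasiewicz, T. 2021. Stable model semantics for guarded existential rules and description logics: Decidability and complexity. \emph{Journal of the ACM} 68(5):35:1--87.

Gr\"adel, E.; Thomas, W.; and Wilke, T., eds. 2002. \emph{Automata, Logics, and Infinite Games}. LNCS 2500. Springer.

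Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT -- Is normal ASP harder than SAT after all? arXiv:2210.03553.

K\"uchenmeister, N.; Ivliev, A.; Arndt, D.; and Kr\"otzsch, M. 2026. Stratified negation in RDF rules: A correct approach (extended version). arXiv:2607.28778.

Magka, D.; Kr\"otzsch, M.; and Horrocks, I. 2013. Computing stable models for nonmonotonic existential rules. In \emph{Proceedings of IJCAI 2013}, 1031--1038.

Miyano, S., and Hayashi, T. 1984. Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science} 32:321--330.

Wan, H.; Zhang, H.; Xiao, P.; Huang, H.; and Zhang, Y. 2016. Query answering with inconsistent existential rules under stable model semantics. In \emph{Proceedings of AAAI 2016}. arXiv:1602.05699.

\endgroup
\end{document}
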